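# Essential Communities and the Minimal Graph Encoder Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Dong, Priebe, Larson, Trinh and Park proved that the graph encoder embedding, restricted to the principal communities, preserves the conditional density of the vertex label. Their condition is sufficient but not necessary. In this paper we find the exact condition. We define the essential communities, a subset of the principal communities that can be smaller by a factor of $K$, the number of classes. Under the same random Bernoulli graph model, the essential communities always preserve the conditional density. Conversely, if no class-wise connection probability equals one, then for almost all class sizes a set of communities preserves it only if it contains every essential community. We also identify the coarsest linear encoder that preserves the conditional density. Finally, we give a community score that detects the essential communities without a regularity condition, down to the sparsity level at which every method fails.

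## I. Introduction

A graph on $n$ vertices describes each vertex by a row of its adjacency matrix. The length of this row grows with the graph, so vertex classification usually starts from a low-dimensional embedding. A basic question is how far the row can be reduced before information about the label is lost.

Spectral embedding gives consistent classifiers for broad classes of latent position graphs [3]. When labels from $K$ classes are available, the one-hot graph encoder embedding [2] is a faster alternative. It represents a vertex by the vector $Z\in[0,1]^K$ of its edge frequencies to the $K$ classes. Its asymptotic normality and its refinement by latent communities are studied in [4], [5].

Shen et al. [1] call a community principal if the probability of connecting to it varies with the latent variable of a vertex. Their main theorem states that the coordinates $Z^D$ of the principal communities give the same conditional density of the label $Y$ as the whole adjacency row $A$. It does not say whether fewer coordinates would do. Their detection theorem also needs a condition that forces the class-wise connection probabilities to be functions of the label.

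This paper replaces $D$ by a set $D^*\subseteq D$ of essential communities and proves a converse. For almost all class sizes, $Z^S$ preserves the conditional density if and only if $S\supseteq D^*$ (Theorem 1). The link function and the latent distribution are arbitrary, apart from one boundary condition that cannot be dropped. We then classify the fixed linear reductions of the neighbor counts, and show that normalization to unit length loses information (Theorem 2). Lastly, we detect $D^*$ from one graph with average degree as small as $n^{-o(1)}$, and show that this range is optimal (Theorem 3).

The closest earlier converse we know is due to Geiger and Heckerman [6]. For strictly positive binary laws and regular Gaussian laws, they show that two variables that are independent given *every* subset of the other variables lie in independent blocks. Our converse has the same type of conclusion, but it starts from conditional independence given one set, at one choice of class sizes. Sufficient linear reductions are known when the predictors given the label form an exponential family [7], [8], and Theorem 2(i) applies the argument of [7] to the latent variable. Our converses allow arbitrary mixtures within each class.

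The proofs use the factorization test for multilinear polynomials [9], a Müntz-type lemma in the tradition of [10]–[12], and moment estimation by subgraph counts [13]. Section IV gives exact examples, and the appendix contains the proofs.

## II. The Main Method

This section describes the method for an undirected sample graph with $n$ labeled vertices and $s$ edges. Write $[K]=\{1,\ldots,K\}$, with $K\ge2$.

### A. Essential Graph Encoder Embedding

- **Input:** An adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$ and labels $\mathbf Y\in[K]^n$.
- **Step 1:** Let $\mathbf N(i,k)$ be the number of neighbors of vertex $i$ in class $k$, and let $\hat d$ be the average degree. If $\hat d=0$, return the empty set. Otherwise put
$$r=\Big\lfloor\sqrt{\log n/\log(e+1/\hat d)}\Big\rfloor .$$
- **Step 2:** Draw $\alpha_k,\beta_k,\gamma_k$, $k\in[K]$, independently from $\mathrm{Uniform}(0,1)$.
- **Step 3:** Compute
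$$\mathbf F_k(i)=\sum_{a=0}^r\binom{\mathbf N(i,k)}{a}\frac{\alpha_k^a+\beta_k^a}{\hat d^{\,a}},\qquad \mathbf G_k(i)=\prod_{j\ne k}\mathbf F_j(i).$$
- **Step 4 (Sample Score):** With $\langle\cdot\rangle$ denoting the average over vertices, compute
$$\hat\lambda^*(k)=\big|\langle\gamma_{\mathbf Y}\mathbf F_k\mathbf G_k\rangle\langle\mathbf G_k\rangle-\langle\gamma_{\mathbf Y}\mathbf G_k\rangle\langle\mathbf F_k\mathbf G_k\rangle\big|.$$
- **Output:** The set $\hat D^*=\{k:\hat\lambda^*(k)>n^{-1/4}\}$ and the embedding $(\mathbf N(i,k)/n_k)_{k\in\hat D^*}$, where $n_k$ is the size of class $k$.

An unlabeled vertex is embedded in the same way, through its edges to the labeled vertices.

### B. The Community Score

Up to a positive factor, the score is the absolute covariance between a function of the label and a function of coordinate $k$, with the vertices weighted by their other coordinates. The weights expose communities that are informative only jointly with others. One random draw of the weights suffices. The threshold is chosen for the asymptotic theory and is not tuned for small graphs.

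### C. Computational Complexity

The method takes $O(nKr+s)$ arithmetic operations, where $r\le\sqrt{\log n}$.

## III. Population Definition and Supporting Theory

We first recall the graph variable of [1] and define the essential communities. We then state the main theorem, its extension to linear encoders, and the detection result.

### A. The Graph Variable

Let $Y\in[K]$ have prior probabilities $\pi_k>0$, and let $X$ be the latent variable. Fix known labels $v_1,\ldots,v_m$ in which every class occurs. Let $U_1,\ldots,U_m$ be independent of each other and of $(X,Y)$, with $U_j$ distributed as $X$ given $Y=v_j$.

**Definition 1** ([1]). Let $\delta$ be a measurable function with values in $[0,1]$. The vector $A\in\{0,1\}^m$ follows the random Bernoulli graph (RBG) distribution if, given the variables above, its entries are independent and $A_j\sim\mathrm{Bernoulli}(\delta(X,U_j))$.

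Let $m_k$ be the number of $j$ with $v_j=k$. We call $\mathbf m=(m_1,\ldots,m_K)$ the *design* and $m$ its *size*. Define
$$N_k=\sum_{j:v_j=k}A_j,\qquad Z_k=N_k/m_k,\qquad T_k=E(\delta(X,U^k)\mid X),$$
where $U^k$ is an independent latent variable from class $k$. Then $Z$ is the encoder embedding, and $D=\{k:Var(T_k)>0\}$ is the set of principal communities. A superscript $S\subseteq[K]$ restricts a vector to the coordinates in $S$.

A statistic $\phi(A)$ is *lossless* if $Y|A\stackrel{dist}{=}Y|\phi(A)$. We write $L^*(Y,\cdot)$ for the Bayes error. As in [1], the benchmark is the adjacency row $A$.

### B. The Essential Communities

**Definition 2.** A set $S\subseteq[K]$ is *closed* if $T^{[K]\setminus S}$ is independent of $(Y,T^S)$. The set $D^*$ of *essential communities* is the smallest closed set.

This set exists. Indeed $[K]$ is closed, and if $S$ and $S'$ are closed, then $(Y,T^{S\cap S'})$, $T^{S\setminus S'}$ and $T^{[K]\setminus S}$ are mutually independent, so $S\cap S'$ is closed. The set $D^*$ does not depend on the design or the prior, and it is unchanged when $\delta$ is multiplied by a positive constant.

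**Definition 3.** A set of designs is *negligible* if its share of the $\binom{m-1}{K-1}$ designs of size $m$ tends to zero as $m\to\infty$. A subset of $\mathbb N_0^d$ has *density zero* if it has $o(L^d)$ points in $[0,L]^d$.

### C. Exact Condition for Preserving the Conditional Density

**Theorem 1.** *Let $A$ follow any RBG distribution.*

*(i) We have $D^*\subseteq D$, and at every design*
$$Y|A\stackrel{dist}{=}Y|Z^{D^*},\qquad L^*(Y,A)=L^*(Y,Z^{D^*}).$$

*(ii) Suppose $T_k<1$ almost surely for each $k$. There is a negligible set $\mathcal N$ such that, for every design $\mathbf m\notin\mathcal N$ and every $S\subseteq[K]$, the following are equivalent:*

- *(a) $S\supseteq D^*$;*
- *(b) $Y|A\stackrel{dist}{=}Y|Z^S$;*
- *(c) $L^*(Y,A)=L^*(Y,Z^S)$ for every prior $\pi$.*

*(iii) Suppose in addition that $T$ takes finitely many values, and that the $v_j$ are drawn independently from a fixed prior. Then $\mathcal N$ can be chosen with $\mathrm{Prob}(\mathbf m\in\mathcal N)=O(m^{-1/2})$. This order cannot be improved.*

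Part (i) contains the main theorem of [1], and part (ii) shows that no further community can be removed. In particular, one community cannot screen off another. If $Y,T_1,\ldots,T_K$ is a Markov chain whose consecutive terms are dependent, then $T_1$ carries all the information in $T$ about $Y$. Nevertheless, all $K$ coordinates of $Z$ are needed.

The assumption in (ii) says that no vertex is joined to an entire class with certainty. It cannot be dropped: for two disjoint cliques, $D^*=\{1,2\}$ but $Z_1$ determines $Y$. Example 4 shows that the exceptional set cannot be dropped either.

### D. Linear Encoders and Normalization

Communities can also be merged or reweighted. Each such reduction has the form $NM$, where $N$ is the row vector of counts and $M$ is a fixed real matrix with $K$ rows.

**Definition 4.** Suppose $0<T_k<1$ almost surely for each $k$, and put $\eta_k=\log(T_k/(1-T_k))$. Let the columns of $\Gamma$ be a basis for the span of all differences of points in the support of $\eta^{D^*}$. The *minimal encoder embedding* is $Z^*=N^{D^*}\Gamma$.

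**Theorem 2.** *Suppose $0<T_k<1$ almost surely for each $k$.*

*(i) $Z^*$ is lossless at every design.*

*(ii) For each $M$, either $Z^*$ is a function of $NM$ at every design, or the designs at which $NM$ is lossless have density zero.*

*(iii) If $D^*\neq\emptyset$, then for each $S$ the designs at which $Z^S/\|Z^S\|$ is lossless have density zero. Here the zero vector is left unchanged.*

For instance, two essential communities $k$ and $l$ can be merged without loss at all designs exactly when $\eta_k-\eta_l$ is constant. Part (iii) is the reason our method omits the normalization step of [1].

### E. Population Community Score

Assume $\bar\delta=\sum_k\pi_kE(T_k)>0$. Put $\tilde T_k=\pi_kT_k/\bar\delta$, $F_k=e^{\alpha_k\tilde T_k}+e^{\beta_k\tilde T_k}$ and $G_k=\prod_{j\ne k}F_j$.

**Definition 5.** For fixed $(\alpha,\beta,\gamma)$, the population score is
$$\lambda^*(k)=\big|E(\gamma_YF_kG_k)E(G_k)-E(\gamma_YG_k)E(F_kG_k)\big|.$$

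For the sample graph, let $(X_i,\mathbf Y(i))$ be independent copies of $(X,Y)$, and let $\delta$ be symmetric. Join each pair independently with probability $\rho_n\delta(X_i,X_j)$, where $0<\rho_n\le1$. Only $\rho_n$ varies with $n$, and it need not be known.

**Theorem 3.** *(i) For every RBG distribution with $\bar\delta>0$ and almost every $(\alpha,\beta,\gamma)$, we have $\lambda^*(k)>0$ if and only if $k\in D^*$.*

*(ii) If $\liminf\log(n\rho_n)/\log n\ge0$, then $\mathrm{Prob}(\hat D^*=D^*)\to1$ for every such sample model.*

*(iii) If $\liminf\log(n\rho_n)/\log n<0$, no estimator of $D^*$ is consistent for every such model.*

## IV. Examples

**Example 1 (one essential community among $K$ principal ones).** Let $X=(Y,\xi)$, where $\xi_1,\ldots,\xi_K$ are independent $\mathrm{Uniform}(-0.05,0.05)$ variables, independent of $Y$. Let $B(1,1)=0.1+\epsilon$ with $0<\epsilon\le0.1$, let $B(k,l)=0.1$ otherwise, and set
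$$\delta((y,\xi),(y',\xi'))=B(y,y')+\xi_{y'}+\xi'_y .$$
Then $T_k=B(Y,k)+\xi_k$. Hence $D=[K]$, while $D^*=\{1\}$.

**Example 2 (an essential community independent of the label).** In Example 1, set $\xi_2=\xi_1$. Now $D^*=\{1,2\}$. Since $Z_2$ is independent of $Y$, the population score of [1] gives it the value zero. Yet $Z_1-Z_2$ identifies class 1 with error tending to zero as $m_1,m_2\to\infty$. The class-conditional laws of $Z_1$ alone are within $10\epsilon$ in total variation.

**Example 3 (block models).** In the stochastic block model, $T$ is a function of $Y$, so $D^*=D$. If $\operatorname{logit}B(y,k)=c_yc_k$ with distinct nonzero $c_k$, then $D^*=[K]$, but $Z^*=\sum_kc_kN_k$ is one-dimensional.

In the degree-corrected model with positive $B$, suppose the degree parameter is nonconstant in some class. In that class all the $T_k$ are positive multiples of it, so only $\emptyset$ and $[K]$ can be closed. Thus $D^*=[K]$ unless $T$ is independent of $Y$.

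**Example 4 (exceptional designs).** Let $K=3$ and $X=(Y,t)$, where $t=\pm1/2$ with equal probability, independently of $Y$. Put $\sigma=1(Y\ne3)$, and define $T=\tau(X)$ by
$$\eta=(\sigma+t,\ \sigma-t,\ t).$$
This is realized by the symmetric link $\delta(x,x')=\tau_{y'}(x)+\tau_y(x')-E(T_{y'}\mid Y=y)$, whose values lie in $(0.25,0.92)$. The laws of $T_1$ and $T_2$ depend on $Y$, and $T_3$ is a nonconstant function of $(Y,T_1)$. So $D^*=\{1,2,3\}$.

When $m_1=m_2$, the likelihood of $A$ given $X$ is
$$\frac{e^{\sigma(N_1+N_2)}}{(1+2e^\sigma\cosh\frac12+e^{2\sigma})^{m_1}}\cdot\frac{e^{t(N_1-N_2+N_3)}}{(1+e^t)^{m_3}} .$$
After averaging over $t$, the second factor cancels from the posterior. Hence $Z^{\{1,2\}}$ is lossless at all these designs.

## V. Conclusion

The essential communities turn the density-preserving theorem of [1] into a necessary and sufficient condition. They also determine the coarsest lossless linear encoder, and they can be detected at every sparsity level where universally consistent detection is possible.

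Our converses concern exact preservation, and the loss from removing an essential community may be small. Quantifying that loss is one direction for future work. We also leave open whether $\mathrm{Prob}(\mathbf m\in\mathcal N)\to0$ for every fixed prior when $T$ has infinite support.

## APPENDIX

The proofs use the following notation.

- $1_y=1(Y=y)$, and $(Y',T')$ is an independent copy of $(Y,T)$. A prime on a function means that it is evaluated at this copy.
- $w_{a,b}=\prod_jT_j^{a_j}(1-T_j)^{b_j}$, where $j$ runs over the index set of $a$ and $b$.

Integrating out the $U_j$ shows that, given $(X,Y)$, the $A_j$ are independent $\mathrm{Bernoulli}(T_{v_j})$ variables. As in [1], a row $\omega$ with count vector $a$ therefore satisfies
$$\mathrm{Prob}(Y=y,A=\omega)=E(1_y\,w_{a,\mathbf m-a}).\tag{1}$$

We begin with three lemmas.

**Lemma 1.** *Let $u=\prod_{j\in D^*}u_j(T_j)$ be bounded and almost surely positive. Let $f_0$ be a function on $[K]$, and let $f_j$, $j\in D^*$, be polynomials of degree at most $r$. Regard*
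$$P_u(f)=E\Big(u\,f_0(Y)\prod_{j\in D^*}f_j(T_j)\Big)$$
*as a real polynomial in the values of $f_0$ and the coefficients of the $f_j$. Then $P_u$ is irreducible for all large $r$.*

*Proof.* Scale $u$ so that $E(u)=1$. The variables form one block for each index in $I=\{0\}\cup D^*$, and $P_u$ has degree one in each block. Degrees in a block add under multiplication. A nontrivial factorization therefore partitions $I$ into nonempty sets $I_1\ni0$ and $I_2$, with each factor involving only its own blocks. Substituting constant functions gives
$$P_u(f)=P_u(f_{I_1},1)\,P_u(1,f_{I_2}).$$

If $P_u$ is reducible for infinitely many $r$, one partition occurs infinitely often. Laws with bounded support are determined by their moments. Hence $(Y,T^{I_1\setminus\{0\}})$ and $T^{I_2}$ are independent under the probability measure with density $u$. Since $1/u$ is a product over the coordinates, they are also independent under the original measure. Together with the closedness of $D^*$, this makes $I_1\setminus\{0\}$ closed, contrary to the minimality of $D^*$. ∎

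The next lemma is a Müntz-type uniqueness statement of the kind studied in [10]–[12]. We claim no novelty for it, and prove the form that we need.

**Lemma 2.** *Let $\nu\ne0$ be a finite signed measure on $[0,\infty)^d$, and let $f(z)=\int e^{-z\cdot s}d\nu(s)$. Then $\mathcal Z=\{b\in\mathbb N_0^d:f(b)=0\}$ has density zero.*

*Proof.* The proof has three parts: a local bound on the number of zeros, a lower bound on $|f|$, and an averaging step.

(i) Let $g$ be holomorphic with $|g|\le1$ on the closed disc of radius $5R$ about a real point $c$. Take distinct integers $b_0,\ldots,b_J$ in $[c-R,c+R]$. Lagrange interpolation with Hermite's remainder formula gives
$$|g(c)|\le4^{-J-1}+\frac{(2R)^J}{J!}\max_i|g(b_i)|.$$
Suppose $R\to\infty$ and $|g(c)|\ge e^{-J}$, where $J=o(R)$. Then $(2R)^J/J!=e^{o(R)}$. So $|g(b)|\ge e^{-o(R)}$ for all but $J$ integers $b\in[c-R,c+R]$, uniformly in $g$.

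Applying this to one coordinate after another gives the following statement.

(∗) For each $\kappa>0$ there is $\kappa'>0$ with this property. If $R\ge1/\kappa'$, if $g$ is holomorphic with $|g|\le1$ on the closed polydisc of radius $5R$ about $c\in\mathbb R^d$, and if $|g(c)|\ge e^{-\kappa'R}$, then $g$ has at most $\kappa R^d$ lattice zeros in $c+[-R,R]^d$.

(ii) Scale $\nu$ to have total variation one. For $x\in(0,\infty)^d$, let $h(x)=\min\{x\cdot s:s\in\operatorname{supp}\nu\}$. This function is concave and homogeneous of degree one, and $|f(z)|\le e^{-h(\operatorname{Re}z)}$.

Fix $x$ and $\theta>0$. We claim that for all large $L$ there is a real point $c$ with
$$\|c-Lx\|_\infty\le\theta L,\qquad|f(c)|\ge e^{-L(h(x)+\theta)}.\tag{2}$$

The restriction of $\nu$ to the compact set $\{x\cdot s\le h(x)+\theta/2\}$ is nonzero. By Stone–Weierstrass, some $e^{-b\cdot s}$ with $b\in\mathbb N_0^d$ has nonzero integral over this set. Thus $t\mapsto f(b+tx)$ is the Laplace transform of a nonzero measure whose support begins at some $\sigma\le h(x)+\theta/2$. The function $\psi(t)=e^{\sigma t}f(b+tx)$ is bounded by one on $\operatorname{Re}t\ge0$.

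Fix $\theta'>0$, and suppose $|\psi|\le e^{-\theta'L}$ on $[L,(1+\theta')L]$ for arbitrarily large $L$. Let $H$ be the harmonic measure of the slit $[1,1+\theta']$ in the right half-plane. The two-constants theorem gives
$$|\psi(t)|\le e^{-\theta'LH(t/L)}.$$
Since $H$ is positive and vanishes on the imaginary axis, reflection and Hopf's lemma give $LH(t/L)\to C\operatorname{Re}t$ with $C>0$. Hence $|\psi(t)|\le e^{-C\theta'\operatorname{Re}t}$ on the whole half-plane. By the Paley–Wiener theorem, the support then begins at or after $\sigma+C\theta'$, a contradiction.

So for all large $L$, some $t\in[L,(1+\theta')L]$ has $|\psi(t)|>e^{-\theta'L}$. For small $\theta'$, the point $c=b+tx$ satisfies (2).

(iii) Let $h$ be differentiable at $x$, with gradient $p$. This holds for almost every $x$, and then $h(x)=p\cdot x$. For small $\epsilon>0$, take $R=2\epsilon L$, and take $c$ from (2) with $\theta=\epsilon^2$. On the polydisc of radius $5R$ about $c$,
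$$h(\operatorname{Re}z)\ge p\cdot\operatorname{Re}z-\zeta(\epsilon)R,$$
where $\zeta(\epsilon)\to0$ as $\epsilon\to0$. Therefore $g(z)=f(z)e^{p\cdot z-\zeta(\epsilon)R}$ is bounded by one on the polydisc, and
$$|g(c)|\ge\exp\{-R(\zeta(\epsilon)+\epsilon(1+\|p\|_1))\}.$$

Let $Q(x,\epsilon,L)$ be the number of points of $\mathcal Z$ in $Lx+[-\epsilon L,\epsilon L]^d$, divided by $(\epsilon L)^d$. This cube lies in $c+[-R,R]^d$, so (∗) gives
$$\lim_{\epsilon\to0}\limsup_{L\to\infty}Q(x,\epsilon,L)=0\quad\text{for almost every }x.$$
Moreover, $Q\le3^d$ once $\epsilon L\ge1$, and
$$L^{-d}\,|\mathcal Z\cap[0,L]^d|\le\int_{[0,1]^d}Q(x,\epsilon,L)\,dx.$$
The reverse Fatou lemma as $L\to\infty$, followed by bounded convergence as $\epsilon\to0$, completes the proof. ∎

The third lemma passes from arbitrary product weights to the weights that occur in (1).

**Lemma 3.** *Let $\emptyset\neq J\subseteq[K]$, with $T_j<1$ almost surely for $j\in J$. Let $\Psi$ be a bounded function of $(Y,T,Y',T')$, and put $\Delta(w)=E(\Psi ww')$. Suppose $\Delta(\prod_{j\in J}f_j(T_j))\ne0$ for some polynomials $f_j$. Then for some $a\in\mathbb N_0^J$, the set $\{b\in\mathbb N_0^J:\Delta(w_{a,b})=0\}$ has density zero.*

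*Proof.* The polynomial $f_j(t)f_j(t')$ is symmetric, so it is a polynomial in $tt'$ and $t+t'$. Since
$$t+t'=1+tt'-(1-t)(1-t'),$$
it is also a polynomial in $tt'$ and $(1-t)(1-t')$. Therefore $\Delta(\prod_jf_j(T_j))$ is a finite linear combination of values $\Delta(w_{a,b})$, and one of these is nonzero. Fix its $a$. The function
$$b\mapsto\Delta(w_{a,b})=E\Big(\Psi\prod_{j\in J}(T_jT_j')^{a_j}\big((1-T_j)(1-T_j')\big)^{b_j}\Big)\tag{3}$$
is the Laplace transform of a nonzero finite signed measure in the variables $s_j=-\log((1-T_j)(1-T'_j))\in[0,\infty)$. Lemma 2 applies. ∎

### Proof of Theorem 1

(i) The vector $T^{[K]\setminus D}$ is constant, so $D$ is closed and $D^*\subseteq D$. Since $D^*$ is closed, the expectation in (1) is a product of two factors. One involves only $y$ and $a^{D^*}$, and the other does not involve $y$. The second cancels in Bayes' formula. The posterior is thus a function of $Z^{D^*}$, which gives both equalities.

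(ii) Part (i) shows that (a) implies (b) and (c).

*(c) implies (b).* Write $p_y(\omega)=\mathrm{Prob}(A=\omega\mid Y=y)$. If (b) fails, there are rows $\omega_1,\omega_2$ with the same value of $Z^S$, and classes $y,l$, such that
$$p_y(\omega_1)p_l(\omega_2)>p_l(\omega_1)p_y(\omega_2).$$
Choose $\pi_y/\pi_l$ strictly between $p_l(\omega_1)/p_y(\omega_1)$ and $p_l(\omega_2)/p_y(\omega_2)$, where the latter may be infinite. Make the other prior probabilities sufficiently small. The unique Bayes decisions at $\omega_1$ and $\omega_2$ are then $y$ and $l$. A rule based on $Z^S$ cannot make both, so (c) fails.

*(b) implies (a).* Fix $k\in D^*$ and put $J=[K]\setminus\{k\}$. For $y\in[K]$, an integer $c\ge1$, and a bounded function $w$ of $T^J$, define
$$\Delta_{y,c}(w)=E(1_yT_k^cw)E(w)-E(1_yw)E(T_k^cw).$$
This has the form in Lemma 3, with $\Psi=1_y(T_k^c-(T_k')^c)$. We claim that
$$\Delta_{y,c}\Big(\prod_{j\in J}f_j(T_j)\Big)\ne0\quad\text{for some }y,c\text{ and polynomials }f_j.\tag{4}$$

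Suppose not. Take $f_j=1$ for $j\notin D^*$, and write $g$ for the remaining $f_j$, $j\in J$. By linearity in $f_0$ and $f_k$, the polynomial $P=P_1$ of Lemma 1 satisfies
$$P(f_0,f_k,g)\,P(1,1,g)=P(f_0,1,g)\,P(1,f_k,g).$$
For large $r$, $P$ is irreducible, so it divides one of the factors on the right. Each of these is nonzero and omits a block in which $P$ has degree one. This is impossible, and (4) follows. The proof of (4) has not used the assumption $T_j<1$.

Fix $y,c$ as in (4). By Lemma 3, there is $a$ such that $\mathcal Z_k=\{b:\Delta_{y,c}(w_{a,b})=0\}$ has density zero in $\mathbb N_0^{K-1}$. Define
$$\mathcal N_k=\{\mathbf m:\ m_k<c,\ \text{ or } m_j<a_j\text{ for some }j\in J,\ \text{ or }\mathbf m^J-a\in\mathcal Z_k\}.$$
A design of size $m$ is determined by any $K-1$ of its coordinates. Hence $\mathcal N_k$ contains $O(m^{K-2})+o(m^{K-1})$ designs of size $m$, and $\mathcal N=\bigcup_{k\in D^*}\mathcal N_k$ is negligible.

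Now let $\mathbf m\notin\mathcal N$, and suppose $Z^S$ is lossless although some $k\in D^*$ is not in $S$. Let $B_1$ be the event that the entries of $A$ outside class $k$ equal a fixed pattern with counts $a$. Let $B_2$ be the event that $c$ fixed entries in class $k$ all equal one. The posterior is constant on $B_1$, so
$$\mathrm{Prob}(Y=y,B_1,B_2)\,\mathrm{Prob}(B_1)=\mathrm{Prob}(Y=y,B_1)\,\mathrm{Prob}(B_1,B_2).$$
This says that $\Delta_{y,c}(w_{a,\mathbf m^J-a})=0$, which contradicts $\mathbf m\notin\mathcal N_k$.

(iii) Fix $k\in D^*$ and relabel so that $k=K$. The first two conditions defining $\mathcal N_K$ have exponentially small probability, as does the absence of a class. By (3), the third says that a fixed nonzero finite sum of real exponentials vanishes at $(m_1,\ldots,m_{K-1})$.

We show by induction on $d\le K-1$ that any such sum $g$ in $d$ variables satisfies
$$\mathrm{Prob}(g(m_1,\ldots,m_d)=0)=O(m^{-1/2}).$$
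The case $d=0$ is trivial. Otherwise write
$$g=\sum_{i=1}^{\ell}g_i(m_1,\ldots,m_{d-1})e^{-s_im_d},$$
with distinct $s_i$ and $g_1\not\equiv0$. Outside an event of probability $O(m^{-1/2})$, we have $g_1\ne0$ and $m-\sum_{j<d}m_j\ge\pi_Km/2$.

Condition on such $m_1,\ldots,m_{d-1}$. By Rolle's theorem, $g$ has at most $\ell-1$ real zeros in its last variable. The conditional law of $m_d$ is binomial, with at least $\pi_Km/2$ trials and a fixed success probability in $(0,1)$. Its atoms are $O(m^{-1/2})$, which completes the induction.

In Example 4, any valid $\mathcal N$ contains all designs with $m_1=m_2$. When $\pi_1=\pi_2$, these have probability of order $m^{-1/2}$ by the local central limit theorem. ∎

### Proof of Theorem 2

By the definition of $\Gamma$, a vector $q\in\mathbb Z^K$ satisfies $q^{D^*}\Gamma=0$ exactly when $q^{D^*}\cdot\eta^{D^*}$ is almost surely constant.

(i) Let two count vectors have the same value of $Z^*$, and let $q$ be their difference. The ratio of their weights in (1), restricted to $D^*$, is $\exp(q^{D^*}\cdot\eta^{D^*})$, which is constant. By the factorization in the proof of Theorem 1(i), their posteriors agree.

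(ii) If the first alternative fails, there is $q\in\mathbb Z^K$ with $qM=0$ and $q^{D^*}\Gamma\ne0$. Let $q^+$ and $q^-$ be its positive and negative parts. Put $u^+=w_{q^+,q^-}$ and $u^-=w_{q^-,q^+}$, and define
$$\Delta_y(w)=E(1_ywu^+)E(wu^-)-E(1_ywu^-)E(wu^+).$$
This has the form in Lemma 3, with $J=[K]$.

At the design $\mathbf m=a+b+q^++q^-$, the count vectors $a+q^+$ and $a+q^-$ have the same image under $M$. Their weights in (1) are $w_{a,b}u^+$ and $w_{a,b}u^-$. If $NM$ is lossless at this design, then $\Delta_y(w_{a,b})=0$. By Lemma 3, it suffices to show that $\Delta_y(\prod_jf_j(T_j))\ne0$ for some $y$ and polynomials $f_j$.

Suppose not, and take $f_j=1$ outside $D^*$. The factors of $u^\pm$ outside $D^*$ are independent of $(Y,T^{D^*})$ and contribute only a common positive constant. We may therefore restrict $u^\pm$ to $D^*$. Writing $g=(f_j)_{j\in D^*}$, we obtain
$$P_{u^+}(f_0,g)\,P_{u^-}(1,g)=P_{u^-}(f_0,g)\,P_{u^+}(1,g).$$

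Take $r\ge\max_j|q_j|$ so large that $P_{u^+}$ is irreducible. It cannot divide $P_{u^+}(1,g)$, which omits $f_0$. So it divides $P_{u^-}$, and comparing degrees gives $P_{u^-}=\kappa P_{u^+}$ for a constant $\kappa$.

Evaluate this identity at $f_0=1$, first with $\prod_jf_j=u^+$ and then with $\prod_jf_j=u^-$. The two equations give $E(u^--\kappa u^+)^2=0$. Thus $u^+/u^-=\exp(q^{D^*}\cdot\eta^{D^*})$ is constant, contrary to the choice of $q$.

(iii) Since $Z^S/\|Z^S\|$ is a function of $Z/\|Z\|$, it suffices to treat $S=[K]$. Suppose the lossless designs do not have density zero. For real vectors $a,b\ge0$, define
$$\Phi_y(a,b)=E\big((1_y-1_y')\,w_{a,a+b}\,w'_{2a,b}\big).$$
Because $0<T_k<1$, this is the Laplace transform of a finite signed measure, both in $b$ for fixed $a$ and jointly in $(a,b)$.

Integer count vectors $a$ and $2a$ have the same normalized embedding. Hence $\Phi_y(a,b)=0$ whenever $a,b$ are integer vectors and $2a+b$ is a lossless design. Lemma 2 in $b$ shows that $\Phi_y$ vanishes on $\mathbb N_0^{2K}$. Lemma 2 in $(a,b)$ then shows that it vanishes identically.

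Fix any design, and for real $0\le a\le\mathbf m$ put
$$R_y(a)=E(1_yw_{a,\mathbf m-a})/E(w_{a,\mathbf m-a}).$$
The identity $\Phi_y(a/2,\mathbf m-a)=0$ gives $R_y(a)=R_y(a/2)$. Iteration and continuity give $R_y(a)=R_y(0)$. So $Y$ is independent of $A$ at every design.

By (1), all classes then have the same moments of $T$. Thus $T$ is independent of $Y$ and $D^*=\emptyset$, a contradiction. ∎

### Proof of Theorem 3

(i) Let $k\notin D^*$. Each expectation in Definition 5 splits into a factor in $(Y,T^{D^*})$ and a factor in the other coordinates, and the two products coincide. So $\lambda^*(k)=0$. This remains true when each $F_j$ is replaced by any bounded function of $T_j$.

Let $k\in D^*$. The score is the absolute value of
$$\Lambda=E\Big(\gamma_Y(F_k-F_k')\prod_{j\ne k}F_jF_j'\Big),$$
which is real analytic in $(\alpha,\beta,\gamma)$. It suffices to show that $\Lambda\not\equiv0$.

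Suppose $\Lambda\equiv0$. By linearity we may replace $\gamma_Y$ by $1_y$. By differentiating in $\alpha_k$ at zero, we may replace $F_k-F_k'$ by $T_k^c-(T_k')^c$.

For $j\ne k$, the expression is linear in the kernel $F_jF_j'$. From the kernel at $(\alpha_j,\beta_j)$, subtract a quarter of each of the kernels at $(\alpha_j,\alpha_j)$ and $(\beta_j,\beta_j)$. This leaves
$$e^{\alpha_j\tilde T_j+\beta_j\tilde T_j'}+e^{\beta_j\tilde T_j+\alpha_j\tilde T_j'},$$
whose derivatives at the origin span the symmetric polynomials in $(T_j,T_j')$. So each kernel may be replaced by $f_j(T_j)f_j(T'_j)$ for any polynomial $f_j$, and the expectation remains zero. This contradicts (4).

(ii) Fix $(\alpha,\beta,\gamma)$ for which part (i) holds, and put $d_n=n\rho_n\bar\delta$. The hypothesis says that $\log(e+1/d_n)=o(\log n)$. For $a\in\mathbb N_0^K$ with $h=\sum_ka_k$, define
$$C_y(a)=\sum_{i:\mathbf Y(i)=y}\prod_k(\mathbf N(i,k))_{a_k},\qquad\mu_y(a)=E\Big(1_y\prod_k\tilde T_k^{a_k}\Big),$$
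where $(x)_a$ is the falling factorial. The variable $C_y(a)$ counts ordered stars with prescribed labels, and
$$E\,C_y(a)=(n)_{h+1}(\rho_n\bar\delta)^h\mu_y(a).$$

Vertex-disjoint stars are independent. Two stars can overlap in at most $(h+2)^{h+1}$ patterns. If they overlap, their union is connected and has $j+1$ vertices for some $h\le j\le2h$. Each such pattern has at most $n^{j+1}$ placements, and each placement is present with probability at most $\rho_n^j$. Hence
$$Var\Big(\frac{C_y(a)}{nd_n^h}\Big)\le\frac{(h+2)^{h+1}\,\bar\delta^{-2h}\max\{1,(n\rho_n)^{-h}\}}{n}.$$

Let $\bar r=2\sqrt{\log n/\log(e+1/d_n)}$, which tends to infinity. Uniformly over $a$ with $\max_ka_k\le\bar r$, this variance is at most $n^{-1+o(1)}$. The bias is at most $(h+1)^2\bar\delta^{-h}/n\le n^{-1+o(1)}$. There are $n^{o(1)}$ such $a$. By Chebyshev's inequality and a union bound, with probability tending to one,
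$$\max_{y,a}\Big|\frac{C_y(a)}{nd_n^h}-\mu_y(a)\Big|\le n^{-0.4}.$$

On this event, the terms with $h=1$ give $\hat d/d_n=1+O(n^{-0.4})$. It follows that $r\le\bar r$ and $r\to\infty$. Since $\mu_y(a)\le\bar\delta^{-h}\le n^{o(1)}$, we also have, uniformly,
$$\Big|\frac{C_y(a)}{n\hat d^{\,h}}-\mu_y(a)\Big|\le n^{-0.4+o(1)}.$$

Each average in Step 4 is a linear combination of these ratios, with absolute coefficients summing to at most $K(2e)^K$. Therefore
$$|\hat\lambda^*(k)-\lambda^*_r(k)|\le n^{-0.4+o(1)},$$
where $\lambda^*_r$ is the population score with each $F_j$ replaced by its Taylor polynomial of degree $r$. By part (i), $\lambda_r^*(k)=0$ for $k\notin D^*$, and $\lambda_r^*(k)\to\lambda^*(k)>0$ for $k\in D^*$. The threshold $n^{-1/4}$ separates the two cases for large $n$. Bounded convergence removes the conditioning on $(\alpha,\beta,\gamma)$.

(iii) We use the standard device of matching moments. Along a subsequence, $n\rho_n\le n^{-c}$ for some $c>0$. Choose $\ell\ge1$ with $c(\ell+1)>1$, and two distinct laws $\nu_0,\nu_1$ on $[1/4,3/4]$ with the same first $\ell$ moments. Take $\delta(x,x')=xx'$ and a common prior.

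In the first model, $X\sim\nu_0$ in every class, so $D^*=\emptyset$. In the second, $X\sim\nu_1$ in class 1 and $X\sim\nu_0$ otherwise. There the law of every $T_k$ depends on $Y$, so $D^*=[K]$.

Condition on the labels, and pass from the first model to the second by changing the law of one $X_i$ at a time. Given the other latent variables, only the edges at vertex $i$ are affected. The probability of each pattern of these edges is a polynomial in $X_i$. Summed over all patterns, the absolute coefficients of $X_i^h$ are at most the coefficient of $x^h$ in $(1+2\rho_nx)^n$, and hence at most $(2n\rho_n)^h$.

The terms with $h\le\ell$ have the same expectation under both laws. The total variation distance between the two laws of $(\mathbf A,\mathbf Y)$ is therefore at most
$$n\sum_{h>\ell}(2n\rho_n)^h=O(n^{1-c(\ell+1)}),$$
which tends to zero along the subsequence. No estimator can be consistent under both models. ∎
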